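\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Minimax rates for periodic prediction of nonstationary Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for time series deteriorate as the memory of the process grows, and lower bounds are needed to tell how much of this loss is real. \cite{ADF19} proved that, on a nonstationary Markov chain with contraction coefficient $\rho$, the best $T$-periodic autoregressive predictor can be learnt at rate $\tau\sqrt{T/n}$ up to logarithms, where $\tau=1/(1-\rho)$. We determine how far this can be improved. For time-varying Gaussian AR(1) chains with large $\tau$ and the worst Lipschitz loss, the minimax rate is $\sqrt{\tau(\tau+T)/n}$ for a fixed period, and $\sqrt{(\tau Q+\tau^2\log(2+Q^2/\tau))/n}$ when the period has to be selected in $\{1,\dots,Q\}$. Thus period selection is free up to $Q\asymp\sqrt\tau$, has an unbounded price beyond this point, and is free again from $Q\asymp\tau\log\tau$ on. The first threshold is arithmetic: the upper bound comes from the large sieve, and the lower bound from a cluster of Farey fractions.
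\end{abstract}

\section{Introduction}

Periodic predictors are a natural way to forecast a nonstationary series. They are used even when the series is not exactly periodic, and the aim is then to do as well as the best of them. Two time scales enter this problem: the period of the predictor, and the time that the series needs to forget its past.

\cite{ADF19} studied it for chains $X_t=f_t^*(X_{t-1})+\varepsilon_t$, where the $f_t^*$ are $\rho$-Lipschitz and depend on $t$ in an arbitrary way. The memory of such a chain is $\tau=1/(1-\rho)$. Their Theorem~4.1 bounds the excess risk of the Empirical Risk Minimizer (ERM) with period $T$. The leading term is of order $\tau\sqrt{T\mathcal H/n}$, where $\mathcal H$ is an entropy, of order $\log n$ for AR(1) predictors. Their Theorem~4.2 selects a period $T\le Q$ at an additional cost of order $\tau\log Q/\sqrt n$. This raises two questions. Do period and memory really multiply? And must one pay for the choice of the period?

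In this paper we answer both questions by matching upper and lower bounds, in the Gaussian AR(1) model on which these authors illustrate their results. The minimax excess risk is of order
\begin{equation}\label{rates}
\sqrt{\frac{\tau(\tau+T)}{n}}\qquad\text{and}\qquad
\sqrt{\frac{\tau Q+\tau^2\log(2+Q^2/\tau)}{n}}
\end{equation}
for a fixed period $T$ and for an unknown period at most $Q$, respectively. The first rate gains a factor $\sqrt{\min(\tau,T)}$. The second contains a term that a union bound does not predict: the logarithm is not that of the number of candidate periods, but that of $Q^2/\tau$, the typical number of fractions with denominator at most $Q$ in an interval of length $1/\tau$. In particular, for the absolute loss, choosing a period up to $\sqrt\tau$ is no harder than choosing a period up to $3$, whereas choosing a period up to $\tau^{0.51}$ is harder by a factor of order $\sqrt{\log\tau}$.

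We end this introduction with a review of earlier work. Section~\ref{section:notations} describes the setting. Section~\ref{section:theorems} gives a maximal inequality for sums along arithmetic progressions, Lemma~\ref{sieve}, and derives uniform deviation bounds from it. Section~\ref{section:autoregression} states the lower bounds, the resulting minimax rates (Theorems~\ref{thm-fixed} and~\ref{thm-selection}) and an oracle inequality with an optimal remainder. The remaining proofs are gathered in Section~\ref{section:proof}.

\subsection{State of the art}

The martingale method for contracting chains that we use is that of~\cite{DF15} and~\cite{ADF19}. It was carried further by~\cite{DDF19} and~\cite{FAD22} for non-homogeneous chains, and by~\cite{DF24} and~\cite{AD26} for chains with infinite memory. These works are concerned with deviation inequalities. We do not know of a later improvement of the two periodic risk bounds above, nor of a lower bound for them.

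The statistical price of memory is better understood without periodicity. In well-specified models it can disappear from the leading term, see~\cite{S+18} and~\cite{ZT22}. Under misspecification, \cite{B+20} proved that the mixing time divides the effective sample size of least squares regression on a stationary chain. For nonstationary mixing data, \cite{BN26} give oracle inequalities that are uniform over a class of weights on the time axis, together with a lower bound for mean estimation in which the dependence factor multiplies the logarithm of the number of weight vectors. By~\eqref{rates}, such a product rule is not sharp for periodic predictors, either for the number of coefficients or for the number of periods.

The estimation of an integer period is studied by~\cite{SHG12} and~\cite{VL14} for a periodic mean, and periodic time-varying AR(1) processes by~\cite{BD18}. There a true period exists, and the interplay with a growing memory is not the object of study. It is well known in applications that strongly correlated noise produces false periods~\citep{V+16}, and Farey fractions were used by~\cite{VP14} to represent signals of unknown period.

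Our tools are classical. The large sieve is taken from~\cite{MV73}. Bounding a maximum by a smooth $\ell^p$ norm is an idea of Nemirovski, see~\cite{D+10}, and~\cite{P94} for martingales. The lower bounds use the Bayesian reductions described in~\cite{T09}. For the absolute loss we create ties between models, a known source of slow rates over non-convex classes~\citep{LBW98}. What we believe to be new is the rates~\eqref{rates}, Lemma~\ref{sieve}, and the chains on which these rates are attained.

\section{Notations}
\label{section:notations}

Fix $\rho\in(0,1)$ and a class $\cF$ of $\rho$-Lipschitz maps from the Euclidean space $\R^d$ to itself. We observe $X_1,\dots,X_n$, where
$$
X_t=f_t^*(X_{t-1})+\varepsilon_t,\qquad f_t^*\in\cF,\qquad t\in I:=\{2,\dots,n\}.
$$
The $\varepsilon_t$ are i.i.d., centered and independent of $X_1$. Write $\xi_1=X_1$, $\xi_k=\varepsilon_k$ for $k\geq2$, $\mathcal A_k=\sigma(\xi_1,\dots,\xi_k)$ and $G_k=\int\|\xi_k-y\|P_{\xi_k}(dy)$. We assume that
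\begin{equation}\label{moment}
\E[G_k^p]\le \frac{p!}{2}M^p\qquad\text{for all $k$ and all integers $p\ge2$}.
\end{equation}
This is the moment condition of~\cite{ADF19}, with its three constants merged into one. Put
$$
m=n-1,\qquad \tau=\frac1{1-\rho},\qquad K=K(Q)=2+\frac{Q^2}{\tau},\qquad \Psi(Q)=\tau Q+\tau^2\log K(Q).
$$
The letters $c,C$ stand for positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute too.

Let $\ell\geq 0$ be an $L$-Lipschitz loss. The empirical risk and the risk of a sequence $f=(f_t)$ of elements of $\cF$ are
$$
r_n(f)=\frac1m\sum_{t\in I}\ell\big(X_t-f_t(X_{t-1})\big),\qquad R_n(f)=\E[r_n(f)].
$$
Let $\cP_T$ be the set of sequences with $f_{t+T}=f_t$ for all $t$, and
$$
\Delta_T=\sup_{f\in\cP_T}|r_n(f)-R_n(f)|,\qquad \Delta_{\le Q}=\max_{T\le Q}\Delta_T .
$$
The ERM over $\cP_T$ has excess risk at most $2\Delta_T$ relative to this class. The same holds for $\bigcup_{T\le Q}\cP_T$ with $2\Delta_{\le Q}$.

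By rescaling, we may take $L=M=1$ when proving upper bounds, and we do so in the rest of this section. Let $S$ be a centered function of $(\xi_1,\dots,\xi_n)$ that is $w_k$-Lipschitz in $\xi_k$, with $\sum_k w_k^2\le V$ and $\max_k w_k\le w$. Its $k$-th martingale difference is bounded by $w_kG_k$. Expanding the exponential and using~\eqref{moment}, as in Theorem~3.1 of~\cite{ADF19}, gives $\log\E e^{\pm sS}\le s^2V/(2-2sw)$ for $0\le s<1/w$. Hence, for $x>0$ and for any such variables $S_1,\dots,S_J$,
\begin{equation}\label{bernstein}
\PP\big(S>\sqrt{2Vx}+wx\big)\le e^{-x},\qquad
\E\max_{i\le J}S_i\le\sqrt{2V\log J}+w\log J,
\end{equation}
see Sections~2.4 and~2.5 of~\cite{BLM13}.

For $f\in\cF$, let $Z_t(f)$ be the variable $\ell(X_t-f(X_{t-1}))$ minus its expectation. It is $2\rho^{t-k}$-Lipschitz in $\xi_k$ for $k\le t$. Therefore $Z_t(f)=\sum_{k\le t}D_{k,t}(f)$, where
\begin{equation}\label{increments}
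D_{k,t}(f)=\E[Z_t(f)|\mathcal A_k]-\E[Z_t(f)|\mathcal A_{k-1}],\qquad |D_{k,t}(f)|\le 2\rho^{t-k}G_k .
\end{equation}
For the same reason, $\Delta_T$ and $\Delta_{\le Q}$ are $2\tau/m$-Lipschitz in each $\xi_k$. After centering they satisfy~\eqref{bernstein} with $V=8\tau^2/m$ and $w=2\tau/m$. So, if $\Delta$ is either of them,
\begin{equation}\label{conc}
\PP\big(\Delta>\E\Delta+7\tau\sqrt{x/m}\big)\le e^{-x}\qquad\text{for }0<x\le 2m .
\end{equation}
It remains to find the order of $\E\Delta$.

\section{Main results}
\label{section:theorems}

By~\eqref{increments}, an innovation acts on a window of about $\tau$ consecutive times. The large sieve limits the correlation that a sequence carried by such a window can have with many periodic sequences at once. We apply it to each martingale difference separately.

\subsection{Main lemma: a large sieve for martingales}

For a sequence $z=(z_t)_{t\in I}$ in a separable Hilbert space $\mathbb H$, set
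$$
|z|_T=\frac1m\sum_{j=1}^T\Big\|\sum_{t\in I,\ t\equiv j\ (\mathrm{mod}\ T)}z_t\Big\| .
$$

\begin{lemma}\label{sieve}
For $t\in I$, let $Z_t=\sum_{k=1}^tD_{k,t}$, where $D_{k,t}$ is $\mathbb H$-valued, $\mathcal A_k$-measurable, and $\E[D_{k,t}|\mathcal A_{k-1}]=0$. Assume that
$$
\sum_{k=1}^t\rho^{-(t-k)/2}\,\E\|D_{k,t}\|^2\le A^2\qquad\text{for all }t\in I.
$$
Then, for all integers $T,Q\geq 1$,
$$
\E|Z|_T^2\le CA^2\,\frac{\tau+T}{m},\qquad
\E\max_{T\le Q}|Z|_T^2\le CA^2\,\frac{\tau+Q}{m}\,\log\Big(2+\frac{Q^2}\tau\Big).
$$
\end{lemma}

We prove the lemma in Section~\ref{section:proof}. Note that, for $Q\le\sqrt\tau$, the maximum over all periods obeys the same bound as the plain average $|Z|_1$.

\subsection{Application: uniform deviations}

\begin{thm}\label{upper}
Assume that one of the following holds:
\begin{enumerate}
\item $\cF$ is finite, with $N$ elements;
\item $d=1$, $\cF=\{x\mapsto bx:|b|\le\rho\}$ and $X_1$ is centered; in this case put $N=1$.
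\end{enumerate}
Then, for $T,Q\le m$,
$$
\E\Delta_T\le CLM\sqrt{\frac{N\tau(\tau+T)}{m}},\qquad
\E\Delta_{\le Q}\le CLM\sqrt{\frac{N\Psi(Q)}{m}} .
$$
\end{thm}

\begin{proof}
We start from
\begin{equation}\label{classes}
\Delta_T\le\frac1m\sum_{j=1}^T\sup_{f\in\cF}\Big|\sum_{t\in I,\ t\equiv j\ (\mathrm{mod}\ T)}Z_t(f)\Big| .
\end{equation}
In the first case, view $Z_t(\cdot)$ as a vector of $\mathbb H=\R^N$. Then $\Delta_T\le|Z|_T$, and~\eqref{increments} allows us to take $A^2=4N\tau$.

In the second case, let $b_{r,i}=\rho(2^{1-r}i-1)$. Identify a Lipschitz function $z$ on $[-\rho,\rho]$ with the square-summable sequence whose coordinates are $z(-\rho)$ and
$$
(r+1)\big(z(b_{r,i})-z(b_{r,i-1})\big),\qquad r\ge0,\quad 1\le i\le2^r .
$$
Any $b_{r,i}$ is reached from $-\rho$ with at most one step of each generation. The Cauchy--Schwarz inequality thus gives $\sup|z|\le2\|z\|$, and $\Delta_T\le2|Z|_T$. To bound $A$, fix $t,r,i$ and put $e_k=\E(D_{k,t}(b_{r,i})-D_{k,t}(b_{r,i-1}))^2$. By~\eqref{increments}, $e_k\le16\rho^{2(t-k)}$. As $\xi_k$ is centered, $|\xi_k|\le G_k$, so $\E X_{t-1}^2\le(1-\rho^2)^{-1}\le\tau$. By orthogonality of martingale differences,
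$$
\sum_ke_k=\E\big(Z_t(b_{r,i})-Z_t(b_{r,i-1})\big)^2\le4^{1-r}\tau .
$$
H\"older's inequality yields
$$
\sum_k\rho^{-(t-k)/2}e_k\le\Big(\sum_ke_k\Big)^{2/3}\Big(\sum_k\rho^{-3(t-k)/2}e_k\Big)^{1/3}\le C2^{-4r/3}\tau .
$$
Summing over the coordinates, we can take $A^2=C\tau\big(1+\sum_r(r+1)^22^{-r/3}\big)$.

In both cases $A^2\le CN\tau$. Lemma~\ref{sieve} gives the first bound, and the second one for $Q\le\tau$. For $Q>\tau$, we apply~\eqref{bernstein} to the variables $\Delta_T-\E\Delta_T$:
$$
\E\Delta_{\le Q}\le\max_{T\le Q}\E\Delta_T+C\tau\sqrt{\frac{\log Q}{m}} .
$$
This suffices, because $Q\le K$ in that range.
\end{proof}

\subsection{General classes of predictors}

The polynomial gain holds for every class with finite entropy. Let $\mathcal N(\cF,\epsilon)$ be the smallest size of a set $\cF_\epsilon\subset\cF$ such that each $f\in\cF$ satisfies $\|f(x)-f'(x)\|\le\epsilon\|x\|$ for some $f'\in\cF_\epsilon$ and all $x$.

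\begin{prop}\label{entropy}
Let $\epsilon>0$ and $\mathcal H=1\vee\log\mathcal N(\cF,\epsilon)$. If $m\ge T\mathcal H$, then
$$
\E\Delta_T\le CLM\sqrt{\frac{\tau(\tau+T)\mathcal H}{m}}+2L\epsilon\max_{t\le n}\E\|X_t\| .
$$
\end{prop}

With $\epsilon=1/(Ln)$ and~\eqref{conc}, this replaces the leading term $\tau\sqrt{T\mathcal H/n}$ of~\cite{ADF19} by $\sqrt{\tau(\tau+T)\mathcal H/n}$.

\section{Lower bounds for periodic autoregressive models}
\label{section:autoregression}

We now show that no estimator improves on the rates of Theorem~\ref{upper}, even for scalar linear chains with Gaussian noise.

\subsection{Context}

Consider the chains
\begin{equation}\label{AR}
X_1=0,\qquad X_t=a_tX_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,1),\qquad a\in[-\rho,\rho]^I .
\end{equation}
They satisfy~\eqref{moment} with an absolute constant $M$. A predictor is a sequence of coefficients $b=(b_t)$. Let $\cB_T$ be the set of $T$-periodic sequences with values in $[-\rho,\rho]$, and $\cB_{\le Q}=\bigcup_{T\le Q}\cB_T$. If $\cB$ is one of these sets, the minimax excess risk is
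$$
\cM_n(\ell,\cB)=\inf_{\hat b}\ \sup_{a\in[-\rho,\rho]^I}\Big\{\E_a\big[R_n(\hat b)\big]-\inf_{b\in\cB}R_n(b)\Big\}.
$$
Here $R_n$ is the risk function of the chain with coefficients $a$. The infimum is over all estimators with values in $\cB$, which include those of~\cite{ADF19}. They may be randomized and may depend on $\rho$ and $\ell$. As the upper bounds hold for all Lipschitz losses, we also define
$$
\cM_n(\cB)=\sup\big\{\cM_n(\ell,\cB):\ \ell\geq 0\text{ is $1$-Lipschitz}\big\}.
$$
Two fixed losses are enough for the lower bounds:
$$
\ell_0(x)=|x|,\qquad \ell_1(x)=|x|+2\big(1-e^{-x^2/2}\big).
$$
The second one is $3$-Lipschitz. In the statements below, $\tau_0$ and $C_*$ are sufficiently large absolute constants.

\subsection{Estimation with a fixed period}

\begin{prop}\label{lowA}
Let $\tau\ge\tau_0$, $m\ge C_*(\tau+T)$ and $\ell=\ell_1$. Every estimator $\hat b$ with values in $\cB_{\le T}$ satisfies
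$$
\sup_a\Big\{\E_a\big[R_n(\hat b)\big]-\inf_{b\in\cB_T}R_n(b)\Big\}\ge c\sqrt{\frac{\tau(\tau+T)}{m}} .
$$
The same holds for $\ell=\ell_0$ if moreover $m\le c\tau^2(\tau+T)$.
\end{prop}

Together with Theorem~\ref{upper}, this gives the first rate in~\eqref{rates}.

\begin{thm}\label{thm-fixed}
If $\tau\ge\tau_0$ and $m\ge C_*(\tau+T)$, then
$$
\cM_n(\cB_T)\asymp\sqrt{\frac{\tau(\tau+T)}{n}},
$$
and the ERM attains this rate.
\end{thm}

Thus $\tau\sqrt{T/n}$ is the right order only when $\min(\tau,T)$ is bounded. In the worst case, learning $\tau$ periodic coefficients is no harder than learning one.

\subsection{Period selection}

The next lower bound shows that the logarithm in Theorem~\ref{upper} is necessary, and that it appears exactly where the large sieve allows it to.

\begin{prop}\label{lowB}
There is an absolute constant $c_0\in(0,1]$ such that, if $\tau\ge\tau_0$, $3\le Q\le c_0\tau\log\tau$ and $m\ge C_*(\tau+Q^2)$, then
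$$
\cM_n(\ell_0,\cB_{\le Q})\ge c\,\tau\sqrt{\frac{\log(2+Q^2/\tau)}{m}} .
$$
\end{prop}

\begin{thm}\label{thm-selection}
If $\tau\ge\tau_0$ and $m\ge C_*(\tau+Q^2)$, then
$$
\cM_n(\cB_{\le Q})\asymp\sqrt{\frac{\tau Q+\tau^2\log(2+Q^2/\tau)}{n}},
$$
and the ERM attains this rate. For $3\le Q\le\tau$, this is also the order of $\cM_n(\ell_0,\cB_{\le Q})$.
\end{thm}

The two theorems compare as follows, up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & $\sqrt n\,\cM_n(\cB_Q)$ & $\sqrt n\,\cM_n(\cB_{\le Q})$\\ \hline
$Q\le\sqrt\tau$ & $\tau$ & $\tau$\\
$\sqrt\tau\le Q\le\tau$ & $\tau$ & $\tau\sqrt{\log(2Q^2/\tau)}$\\
$\tau\le Q\le\tau\log\tau$ & $\sqrt{\tau Q}$ & $\tau\sqrt{\log\tau}$\\
$Q\ge\tau\log\tau$ & $\sqrt{\tau Q}$ & $\sqrt{\tau Q}$
\end{tabular}
\end{center}

Here is the idea of Proposition~\ref{lowB}. We take $|a_t|$ close to $1$, and let the signs of the $a_t$ oscillate at a frequency $\theta$ that no period $T\le Q$ can follow. A small modulation of the standard deviation of $X_t$ at frequency $\nu$ then favors the predictors with frequency $\theta+\nu$. Such a modulation is hard to detect as long as $\nu=O(1/\tau)$. So the periods in competition are the denominators of the fractions within $O(1/\tau)$ of $\theta$.

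One penalized estimator attains these rates for all $Q$ at once. Under the assumptions of Theorem~\ref{upper}, let $\hat f_T$ be the ERM over $\cP_T$, fix $T_{\max}\le m$, and set
$$
\mathrm{pen}(T)=C_0LM\sqrt{\frac{N\Psi(T)}{m}},\qquad
\hat T\in\arg\min_{T\le T_{\max}}\big[r_n(\hat f_T)+\mathrm{pen}(T)\big],
$$
where $C_0$ is a sufficiently large absolute constant.

\begin{cor}\label{oracle}
For $e^{-m}\le\eta<1$, with probability at least $1-\eta$,
$$
R_n(\hat f_{\hat T})\le\min_{T\le T_{\max}}\Big[\inf_{f\in\cP_T}R_n(f)+2\,\mathrm{pen}(T)\Big]+CLM\tau\sqrt{\frac{\log(1/\eta)}{m}} .
$$
\end{cor}

Neither remainder can be reduced in model~\eqref{AR}. If an oracle inequality of this form holds in expectation for all $1$-Lipschitz losses, with $T_{\max}=Q$ and a nondecreasing remainder $p(T)$, then $p(Q)\ge c\sqrt{\Psi(Q)/n}$ under the conditions of Theorem~\ref{thm-selection}. The confidence term is matched by the following result.

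\begin{prop}\label{lowC}
Let $\tau\ge\tau_0$, $0<\eta\le1/16$, $m\ge C_*(Q^2+\tau\log(1/\eta))$ and $\ell=\ell_1$. For every estimator $\hat b$ with values in $\cB_{\le Q}$, there is an $a$ such that
$$
\PP_a\Big(R_n(\hat b)-\inf_{b\in\cB_1}R_n(b)\ge c\,\tau\sqrt{\log(1/\eta)/m}\Big)\ge\eta .
$$
\end{prop}

\begin{rem}
The lower bounds use sequences $a$ outside the class of predictors. This is allowed in~\cite{ADF19}, but it means that they do not address well-specified models. We do not claim that the dependence on $N$ or $\mathcal H$ in Section~\ref{section:theorems} is optimal, and the numerical constants produced by the proofs are far from practical.
\end{rem}

\section{Proofs}
\label{section:proof}

We use the large sieve in the following form \citep[Theorem~1]{MV73}. Let $\Theta\subset\R/\Z$ be $1/W$-separated, that is, its points are at mutual distances at least $1/W$. If the complex sequence $(z_t)$ vanishes outside $P$ consecutive integers, then
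\begin{equation}\label{LS}
\sum_{\theta\in\Theta}\Big|\sum_te^{2\pi i\theta t}z_t\Big|^2\le(P+W)\sum_t|z_t|^2 .
\end{equation}
Summing over coordinates extends~\eqref{LS} to Hilbert spaces.

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{sieve}]
Write $\|z\|_\Theta^2$ for the left-hand side of~\eqref{LS}, with norms taken in the complexification of $\mathbb H$. Put $D_{k,t}=0$ for $t<k$, $D_k=(D_{k,t})_{t\in I}$ and
$$
Y_k^2=\sum_{t\in I}\rho^{-(t-k)/2}\|D_{k,t}\|^2 .
$$
Then $Z=\sum_kD_k$ is a sum of martingale differences, and $\sum_k\E Y_k^2\le mA^2$.

Cut $\{k,k+1,\dots\}$ into blocks of length $\lceil\tau\rceil$, numbered $j=0,1,\dots$. On block $j$ we have $\rho^{t-k}\le e^{-j}$, so the sum of the $\|D_{k,t}\|^2$ over this block is at most $e^{-j/2}Y_k^2$. Applying~\eqref{LS} to each block and then the triangle inequality, we get
\begin{equation}\label{window}
\|D_k\|_\Theta^2\le C(\tau+W)Y_k^2\qquad\text{if $\Theta$ is $1/W$-separated.}
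\end{equation}
The Cauchy--Schwarz inequality and Parseval's identity on $\Z/T\Z$ give
\begin{equation}\label{parseval}
m|z|_T\le\|z\|_{T^{-1}\Z/\Z}.
\end{equation}
The first claim follows from~\eqref{parseval}, the orthogonality of the $D_k$, and~\eqref{window} with $W=T$.

For the second claim, let $\Theta_0\subset\R/\Z$ be the set of fractions whose reduced denominator is at most $\sqrt\tau$. It is $1/\tau$-separated. For $1\le T\le Q$, let $\Theta_T=(T^{-1}\Z/\Z)\setminus\Theta_0$. By~\eqref{window},
\begin{equation}\label{linf}
\max_{0\le T\le Q}\|D_k\|^2_{\Theta_T}\le C(\tau+Q)Y_k^2 .
\end{equation}
The union of $\Theta_1,\dots,\Theta_Q$ is $1/Q^2$-separated. Each of its points lies in at most $Q/\sqrt\tau$ of these sets, since its reduced denominator exceeds $\sqrt\tau$ and must divide $T$. Hence
\begin{equation}\label{ltwo}
\sum_{T=0}^Q\|D_k\|^2_{\Theta_T}\le C\Big(\tau+\frac Q{\sqrt\tau}(\tau+Q^2)\Big)Y_k^2\le C\tau K^{3/2}Y_k^2 .
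\end{equation}
Let $p=2+\log K$ and $F(z)=\big(\sum_{T=0}^Q\|z\|_{\Theta_T}^p\big)^{2/p}$. Raising~\eqref{linf} to the power $1-2/p$ and~\eqref{ltwo} to the power $2/p$, we obtain
$$
F(D_k)\le C(\tau+Q)K^{3/p}Y_k^2\le C(\tau+Q)Y_k^2 .
$$

We now use the smoothness of $F$. For fixed $z,y$, the function $\Phi(s)=F(z+sy)^{p/2}$ satisfies, by H\"older's inequality,
$$
\Phi''(s)\le p(p-1)\sum_T\|z+sy\|_{\Theta_T}^{p-2}\|y\|_{\Theta_T}^2\le p(p-1)\Phi(s)^{1-2/p}F(y).
$$
As $x\mapsto x^{2/p}$ is concave, the second derivative of $s\mapsto F(z+sy)$ is at most $2(p-1)F(y)$. (If $\Phi(s_0)=0$ for some $s_0$, this function is just $(s-s_0)^2F(y)$.) So $F(z+y)\le F(z)+F'(z)y+(p-1)F(y)$. Along a martingale the linear term has zero mean, whence
$$
\E F(Z)\le(p-1)\sum_k\E F(D_k)\le C(\tau+Q)\,mA^2\log K .
$$
Finally, $m|Z|_T\le\|Z\|_{\Theta_0}+\|Z\|_{\Theta_T}\le2F(Z)^{1/2}$ for all $T\le Q$, by~\eqref{parseval}.
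\end{proof}

\begin{proof}[Proof of Proposition~\ref{entropy}]
Replacing $\cF$ by $\cF_\epsilon$ in~\eqref{classes} costs at most $2\epsilon\max_t\E\|X_t\|$ in expectation. For fixed $f$ and $j$, the inner sum in~\eqref{classes} is $w_k$-Lipschitz in $\xi_k$, where
$$
w_k=2\sum_{t\in I,\ t\ge k,\ t\equiv j\ (\mathrm{mod}\ T)}\rho^{t-k}.
$$
Since $\rho^T\le e^{-T/\tau}\le(1+T/\tau)^{-1}$, we have $w_k\le2/(1-\rho^T)\le2(\tau+T)/T$. Moreover $\sum_kw_k\le2\tau\lceil m/T\rceil\le4\tau m/T$. Thus $\sum_kw_k^2\le8\tau(\tau+T)m/T^2$. We apply~\eqref{bernstein} to these sums and their opposites, for $f\in\cF_\epsilon$, then add over $j$ and divide by $m$. The result is at most
$$
C\sqrt{\frac{\tau(\tau+T)\mathcal H}{m}}+C\frac{(\tau+T)\mathcal H}{m}.
$$
The first term dominates, because $(\tau+T)\mathcal H\le2\tau T\mathcal H\le2\tau m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{oracle}]
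For $1\le j\le m$, let $Q_j=\min(m,\lfloor2^j\sqrt\tau\rfloor)$. Apply Theorem~\ref{upper} and~\eqref{conc} to $\Delta_{\le Q_j}$, with $x=j+\log(1/\eta)$. The exceptional events have total probability at most $\eta$. Given $T\le m$, take the smallest $j\geq 1$ with $T\le2^j\sqrt\tau$. Then $T\le Q_j\le2\max(T,\sqrt\tau)$ and $j\le C\log K(T)$, so $\Psi(Q_j)+\tau^2j\le C\Psi(T)$. Hence, with probability at least $1-\eta$,
$$
\Delta_T\le\mathrm{pen}(T)+y\quad\text{for all }T\le m,\qquad\text{where } y=7\tau\sqrt{\log(1/\eta)/m}.
$$
On this event, for any $T\le T_{\max}$ and $f\in\cP_T$,
\begin{align*}
R_n(\hat f_{\hat T})&\le r_n(\hat f_{\hat T})+\mathrm{pen}(\hat T)+y\\
&\le r_n(f)+\mathrm{pen}(T)+y\le R_n(f)+2\,\mathrm{pen}(T)+2y .\qedhere
\end{align*}
\end{proof}

\subsection{Chains with a prescribed variance}

From now on we work in model~\eqref{AR}, with $\ell\in\{\ell_0,\ell_1\}$ and $\tau\geq\tau_0$. Products and functions of sequences are taken termwise, and $\ip xy=m^{-1}\sum_{t\in I}x_ty_t$. For a real sequence $z$, the quantity $|z|_T$ is the maximum of $\ip zy$ over $T$-periodic $y$ bounded by $1$, and it is attained at a sequence of signs.

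Let $\kappa=\sqrt{2/\pi}$, and let $\phi(s)$ be the mean of $\ell$ under $\mathcal N(0,1+s^2)$. Explicitly,
$$
\phi(s)=\kappa\sqrt{1+s^2}\ \text{ for }\ell_0,\qquad
\phi(s)=\kappa\sqrt{1+s^2}+2-\frac2{\sqrt{2+s^2}}\ \text{ for }\ell_1 .
$$
In both cases $\psi(s)=\phi(s)-\kappa s$ satisfies $|\psi(s)|+(1+s)|\psi'(s)|\le C$ for $s\ge0$. Put
$$
v=\frac\tau4,\qquad \alpha=\sqrt{1-\frac1v},\qquad g(x)=\frac{\phi(|\alpha-x|\sqrt v)}{\kappa\sqrt v}\quad(|x|\le1).
$$
Let $g_e$ and $g_o$ be the even and odd parts of $g$. Since $g(x)=1-x+O(\tau^{-1/2})$,
\begin{equation}\label{odd}
g_o(x)=-x+O(\tau^{-1/2}).
\end{equation}
For the absolute loss, $g(x)=\sqrt{v^{-1}+(\alpha-x)^2}$ is convex, $g(0)=1$, and $g(x)=\alpha-x+O(1/\tau)$ for $|x|\le1/2$. Therefore
\begin{equation}\label{even}
\text{for }\ell_0:\qquad g_e\ge g_e(0)=1,\qquad g_e(x)\le1+C/\tau\ \text{ if }|x|\le1/2 .
\end{equation}
Given signs $\sigma\in\{-1,1\}^I$, define
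$$
\bar R_\sigma(b)=\ip{g(\sigma b)}1=\ip{g_e(b)}1+\ip\sigma{g_o(b)} .
$$
We call $h=(h_t)_{1\le t\le n}$ \emph{slow} if $|h_t|\le1$ and $|h_t-h_{t-1}|\le10/\tau$ for all $t$.

\begin{lemma}\label{profile}
Let $h$ be slow, and let $\gamma>0$ be smaller than a suitable absolute constant. Set
$$
s_t=\sqrt v\,(1+\gamma h_t),\qquad a_t=\sigma_t\frac{\sqrt{s_t^2-1}}{s_{t-1}} .
$$
Then $|a_t|\le\rho$. Let $P_h$ be the law of the corresponding chain and $R^h$ its risk function. The divergences $\KL(P_h\|P_0)$ and $\KL(P_0\|P_h)$ are at most $Cm\gamma^2/\tau$. Moreover, for all $b,b'\in[-\rho,\rho]^I$,
\begin{equation}\label{expansion}
\frac{R^h(b)-R^h(b')}{\kappa\sqrt v}=\bar R_\sigma(b)-\bar R_\sigma(b')+\gamma\ip{\sigma h}{b'-b}+O\Big(\frac\gamma{\sqrt\tau}+\frac\tau m\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $a_t^2=(s_t/s_{t-1})^2-s_{t-1}^{-2}=1-4/\tau+O(\gamma/\tau)$. So $a_t^2\le1-2/\tau\le\rho^2$ for small $\gamma$, and $|a_t|=\alpha+O(\gamma/\tau)$. The coefficients of $P_0$ are $\sigma_t\alpha$. Each divergence equals $\frac12\sum_t(|a_t|-\alpha)^2\E X_{t-1}^2$, the expectation being taken under its first argument. The bound follows from $\E X_{t-1}^2\le\tau$.

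Let $X'$ follow the same recursion with the same noise, from an independent $X_1'\sim\mathcal N(0,s_1^2)$. Then $|X_t-X_t'|\le\rho^{t-1}|X_1'|$, so the risk functions of the two chains differ by $O(\tau^{3/2}/m)$. By induction $X_t'\sim\mathcal N(0,s_t^2)$. With $y_t=|\alpha-\sigma_tb_t|\sqrt v$, we get
\begin{align*}
\E\,\ell(X_t'-b_tX_{t-1}')&=\phi\big(\big||a_t|-\sigma_tb_t\big|\,s_{t-1}\big)\\
&=\phi\big(y_t(1+\gamma h_t)\big)+O(\gamma/\sqrt\tau)\\
&=\phi(y_t)+\kappa\gamma h_ty_t+O(\gamma).
\end{align*}
The second line uses $|\phi'|\le C$, and the third one $s|\psi'(s)|\le C$. Since $y_t/\sqrt v=1-\sigma_tb_t+O(1/\tau)$, averaging over $t$ gives
$$
\frac{R^h(b)}{\kappa\sqrt v}=\bar R_\sigma(b)+\gamma\ip h1-\gamma\ip{\sigma h}b+O\Big(\frac\gamma{\sqrt\tau}+\frac\tau m\Big),
$$
which implies~\eqref{expansion}.
\end{proof}

We will fix $\sigma$ and $\gamma$, and draw $h$ at random among finitely many slow sequences. Let $\mathbf E$ be the expectation when the data follow $P_h$. Let $\mathbf E_0$ be the expectation when they follow $P_0$, so that $h$ and $\hat b$ are independent. A supremum over $a$ is at least the average over $h$. The divergence between the two joint laws is at most $Cm\gamma^2/\tau$. The inequality $\E_PY\le\KL(P\|P')+\log\E_{P'}e^Y$ \citep[Section~4.9]{BLM13} thus gives, for all $x>0$,
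\begin{equation}\label{DV}
\mathbf E\ip{\sigma h}{\hat b}\le\frac1x\Big(\frac{Cm\gamma^2}\tau+\log\mathbf E_0\,e^{x\ip{\sigma h}{\hat b}}\Big).
\end{equation}

\subsection{Lower bounds for a fixed period}

\begin{proof}[Proof of Proposition~\ref{lowA}]
Take $\ell=\ell_1$. For $|x|\le\alpha$,
$$
\kappa\sqrt v\,\big(g_e(x)-\alpha\big)=\tfrac12\psi\big((\alpha-x)\sqrt v\big)+\tfrac12\psi\big((\alpha+x)\sqrt v\big).
$$
We have $\psi(\infty)=2$ and $\psi(0)=\kappa+2-\sqrt2<2$. As $\tau\to\infty$, the right-hand side thus tends to $2$ uniformly on $|x|\le1/2$, and to a smaller limit at $x=\alpha\le\rho$. So $g_e$ attains its minimum over $[-\rho,\rho]$ at some $\beta\in[1/2,\rho]$.

Let $\sigma_t=1$ for $t\le n/2+1$ and $\sigma_t=-1$ afterwards. The sum of the $\sigma_t$ over any residue class in $I$ is at most $3$ in absolute value, so $|\sigma|_{T'}\le3T/m$ for all $T'\le T$. Consequently,
\begin{equation}\label{flat}
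\bar R_\sigma(b)-\bar R_\sigma(b')\ge-CT/m
\end{equation}
whenever $b,b'\in\cB_{\le T}$ and $b'$ takes its values in $\{-\beta,\beta\}$. Let $\chi_t$ be the projection of $(n/2+1-t)/\tau$ on $[-1,1]$. Then $\sigma_t\chi_t=|\chi_t|$, and this equals $1$ except for at most $3\tau$ values of $t$.

If $T<\tau$, put $J=1$ and $\varphi_1\equiv1$. Otherwise put $J=\lfloor T/\tau\rfloor$ and
$$
\varphi_i(t)=\sin^2(\pi Jt/T)\,\mathbf 1\{\lfloor Jt/T\rfloor\equiv i\ (\mathrm{mod}\ J)\},\qquad 1\le i\le J.
$$
In both cases $\tau J\asymp\tau+T$, and the $\varphi_i$ are $T$-periodic with disjoint supports. Their sum has mean at least $1/2$ over a period, and each is nonzero at most $T/J+1$ times per period. As $m\ge T$,
$$
\frac14\le\sum_i\ip{\varphi_i}1\le1,\qquad \ip{\varphi_i}1\le\frac4J .
$$
Let $\zeta=\sum_i\omega_i\varphi_i$, where the $\omega_i$ are independent uniform signs. The increments of $\zeta$ are at most $\pi/\tau$, so $h=\chi\zeta$ is slow. The predictor $b^h=\beta\,\mathrm{sign}(\zeta)$, with $\mathrm{sign}(0)=1$, belongs to $\cB_T$ and satisfies
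$$
\ip{\sigma h}{b^h}=\beta\ip{|\chi|}{|\zeta|}\ge\frac12\Big(\frac14-\frac{3\tau}m\Big)\ge\frac1{10}.
$$
On the other hand, $\ip{\sigma h}{\hat b}=\sum_i\omega_i\ip{|\chi|\varphi_i}{\hat b}$, and the squares of the coefficients of the $\omega_i$ add up to at most $4/J$. Hence $\log\mathbf E_0e^{x\ip{\sigma h}{\hat b}}\le2x^2/J$. Take $\gamma=\delta\sqrt{\tau J/m}$ and $x=\delta J$ in~\eqref{DV}. For a small absolute constant $\delta$, we get $\mathbf E\ip{\sigma h}{\hat b}\le C\delta\le1/20$. By~\eqref{expansion} and~\eqref{flat},
$$
\frac{\mathbf E[R^h(\hat b)-R^h(b^h)]}{\kappa\sqrt v}\ge\frac\gamma{20}-C\Big(\frac\gamma{\sqrt\tau}+\frac{\tau+T}m\Big)\ge\frac\gamma{40},
$$
provided that $\tau_0$ and $C_*$ are large. As $\gamma\sqrt v\asymp\sqrt{\tau(\tau+T)/m}$, this is the claim.

For $\ell_0$, take $\beta=1/2$. By~\eqref{even}, inequality~\eqref{flat} holds with an additional error $C/\tau$. This is at most $\gamma/80$ when $m\le c\tau^2(\tau+T)$.
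\end{proof}

\begin{proof}[Proof of Proposition~\ref{lowC}]
Keep $\sigma$, $\chi$ and $\beta$ as above, and let $\gamma=\delta\sqrt{\tau\log(1/\eta)/m}$. For one of the two sequences $h=\pm\chi$, the event $E=\{\ip{\sigma h}{\hat b}\le0\}$ has $P_0(E)\ge1/2$. For small $\delta$, the data processing inequality and Lemma~\ref{profile} give
$$
\frac12\log\frac1{P_h(E)}-\log2\le\KL(P_0\|P_h)\le\frac14\log\frac1\eta .
$$
So $P_h(E)\ge\sqrt\eta/4\ge\eta$. The constant predictor $b'=\pm\beta$ with the same sign has $\ip{\sigma h}{b'}\ge1/4$. On $E$, by~\eqref{expansion} and~\eqref{flat} with $T=Q$,
$$
\frac{R^h(\hat b)-R^h(b')}{\kappa\sqrt v}\ge\frac\gamma4-C\Big(\frac\gamma{\sqrt\tau}+\frac{\tau+Q}m\Big).
$$
The assumption on $m$ makes this at least $\gamma/8$.
\end{proof}

\subsection{Lower bound for an unknown period}

Here $\ell=\ell_0$. Write $u_x(t)=\cos(2\pi xt)$. If $y$ is $T$-periodic and bounded by $1$, then
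\begin{equation}\label{geom}
\mathrm{dist}(x,T^{-1}\Z)\ge1/W\quad\Longrightarrow\quad|\ip{u_x}y|\le W/m .
\end{equation}
Indeed, the geometric sum of the $e^{2\pi ixt}$ over a residue class in $I$ has modulus at most $1/(2\,\mathrm{dist}(Tx,\Z))\le W/(2T)$.

The next lemma provides signs for which several prescribed periods are tied for the smallest risk.

\begin{lemma}\label{ties}
Let $3\le Q\le\tau\log\tau$, $m\ge Q^2$ and $J\le\tau^{1/8}$. Let $\theta_1,\dots,\theta_J$ be irreducible fractions with distinct denominators $T_1,\dots,T_J\in(Q/2,Q]$. Let $\theta$ be at distance at least $1/W$ from all fractions with denominator at most $Q$, and let $\nu_1,\dots,\nu_J\in\R$. There exist $\sigma\in\{-1,1\}^I$ and $b^k\in\cB_{T_k}$ such that, for all $k$:
\begin{enumerate}
\item $\ip{u_{\theta_k}}{b^k}\ge1/25$;
\item $\ip{\sigma u_{\nu_k}}{b^k}=\frac14\ip{u_{\theta+\nu_k}+u_{\theta-\nu_k}}{b^k}+O\big(\tau^{-5/8}+\sqrt{Q/m}\big)$;
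\item $\bar R_\sigma(b^k)\le\inf_{b\in\cB_{\le Q}}\bar R_\sigma(b)+C\big(\sqrt{Q/m}+W/m\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the continuous function
$$
\Gamma_k(\lambda)=\min_{b\in\cB_{T_k}}\big[\ip{g_e(b)}1+\lambda\ip{u_{\theta_k}}{g_o(b)}\big].
$$
By~\eqref{even}, $\Gamma_k(0)=1$. The mean of $u_{\theta_k}^2$ over a period is at least $1/2$, so $\ip{u_{\theta_k}}{u_{\theta_k}}\ge1/4$. By~\eqref{odd}, the choice $b=u_{\theta_k}/2$ has $\ip{u_{\theta_k}}{g_o(b)}\le-1/10$. With~\eqref{even}, it gives
$$
\Gamma_k(20\tau^{-3/4})\le1+C/\tau-2\tau^{-3/4}\le1-\tau^{-3/4}.
$$
Thus $\Gamma_k(\lambda_k)=1-\tau^{-3/4}$ for some $\lambda_k\in(0,20\tau^{-3/4}]$. Let $b^k$ attain this minimum. As $g_e\ge1$, we have $\ip{u_{\theta_k}}{g_o(b^k)}\le-1/20$, and Point~1 follows from~\eqref{odd}.

Now set
$$
\mu=\frac12u_\theta+\sum_{k=1}^J\lambda_ku_{\theta_k}.
$$
Since $\sum_k\lambda_k\le20\tau^{-5/8}$, we have $|\mu_t|\le1$. Draw independent signs $\sigma_t$ with means $\mu_t$. By Hoeffding's inequality, a fixed sequence $y$ bounded by $1$ satisfies $|\ip{\sigma-\mu}y|\le2\sqrt{Q/m}$, except with probability $2e^{-2Q}$. Apply this to all sign sequences with period at most $Q$, and to the $J\le Q$ sequences $u_{\nu_k}b^k$. As $2(2^{Q+1}+Q)e^{-2Q}<1$, one realization of $\sigma$ satisfies all these inequalities, and we fix it. Point~2 follows from $2u_\theta u_\nu=u_{\theta+\nu}+u_{\theta-\nu}$. Moreover, $|\sigma-\mu|_T\le2\sqrt{Q/m}$ for all $T\le Q$.

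Let $T\le Q$ and $b\in\cB_T$. The sequence $g_o(b)$ is $T$-periodic and bounded by $C$, so $\ip{u_\theta}{g_o(b)}=O(W/m)$ by~\eqref{geom}. If $T_k\ne T$, then $T_k$ does not divide $T$, because $T_k>Q/2$. Hence $\mathrm{dist}(\theta_k,T^{-1}\Z)\ge Q^{-2}$. By~\eqref{geom}, these indices $k$ contribute $O(\tau^{-5/8}Q^2/m)$ in total to $\ip\mu{g_o(b)}$. This is $O(\sqrt{Q/m})$, since $m\ge Q^2$ and $Q\le\tau^{5/4}$. Therefore
$$
\bar R_\sigma(b)=\ip{g_e(b)}1+\sum_{k:\,T_k=T}\lambda_k\ip{u_{\theta_k}}{g_o(b)}+O\Big(\sqrt{\frac Qm}+\frac Wm\Big).
$$
The sum has at most one term. So the main part is always at least $1-\tau^{-3/4}$, with equality for $T=T_k$ and $b=b^k$. This is Point~3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lowB}]
We choose absolute constants in the following order: $K_0$ large, $\delta$ small, $c_0$ small, and then $\tau_0$ and $C_*$ large. Lemma~\ref{ties} will be applied with some $W\le4K_0\tau+6Q$. Put
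$$
\gamma=\delta\sqrt{\frac{\tau\log K}m},\qquad \mathcal E=\sqrt{\frac Qm}+\frac{W+\tau}m .
$$
We have
$$
\frac{\tau\log K}{m}\le\frac{\tau+Q^2}m\le\frac1{C_*},\qquad
\frac Q{\tau\log K}\le2\max(c_0,\tau^{-1/4}),
$$
where the second bound uses $\log K\ge\frac12\log\tau$ for $Q\ge\tau^{3/4}$. Thus, once $K_0$ and $\delta$ are fixed, both $\gamma$ and $\mathcal E/\gamma$ can be made as small as we wish.

Let $\hat b$ take its values in $\cB_{\le Q}$. We will construct a random slow sequence $h$, and attach to it one of the predictors of Lemma~\ref{ties}, denoted by $b^h$, in such a way that
\begin{equation}\label{goal}
\mathbf E\ip{\sigma h}{b^h}\ge\frac1{250},\qquad\mathbf E\ip{\sigma h}{\hat b}\le\frac1{500}.
\end{equation}
This is enough. Indeed, \eqref{expansion} and Point~3 of Lemma~\ref{ties} then give
$$
\mathbf E\big[R^h(\hat b)-R^h(b^h)\big]\ge\kappa\sqrt v\Big(\frac\gamma{500}-\frac{C\gamma}{\sqrt\tau}-C\mathcal E\Big)\ge c\,\tau\sqrt{\frac{\log K}m}.
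$$

\noindent{\it Case 1: $K\ge K_0$.} Let
$$
q=\lceil\tau/Q\rceil+2,\qquad W=2qQ,\qquad\theta=\frac1q+\frac1W ,
$$
so that $q\geq 3$ and $2\tau\le W\le2\tau+6Q$. A fraction with denominator at most $Q$ is either equal to $1/q$, or at distance at least $1/(qQ)=2/W$ from it. So it is at distance at least $1/W$ from $\theta$. The number of integers $T\equiv-1\ (\mathrm{mod}\ q)$ in $(Q/2,Q]$ is at least
$$
\frac{Q^2}W-1\ge\frac18\min\Big(\frac{Q^2}\tau,Q\Big)-1\ge\frac{\sqrt{K-2}}8-1 .
$$
As $K_0$ is large, we can choose $J=\lfloor K^{1/10}\rfloor$ of them, say $T_1,\dots,T_J$. Since $K\le2+\tau\log^2\tau$, we have $J\le\tau^{1/8}$. Set
$$
\theta_k=\frac{(T_k+1)/q}{T_k}=\frac1q+\frac1{qT_k},\qquad \nu_k=\theta_k-\theta\in\Big[\frac1W,\frac3W\Big].
$$
The fraction $\theta_k$ is irreducible, as its numerator divides $T_k+1$. Let $\sigma$ and $b^k$ be given by Lemma~\ref{ties}. Draw $k$ uniformly in $\{1,\dots,J\}$, and put $h=u_{\nu_k}$ and $b^h=b^k$. The sequence $h$ is slow because $2\pi\nu_k\le3\pi/\tau$.

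We have $2\nu_kT_k=(2-T_k/Q)/q\le1/2$. So $\theta-\nu_k=\theta_k-2\nu_k$ is at distance $2\nu_k\ge1/W$ from $T_k^{-1}\Z$. Points~1 and~2 of Lemma~\ref{ties} and~\eqref{geom} give
$$
\ip{\sigma u_{\nu_k}}{b^k}\ge\frac1{100}-C(\tau^{-5/8}+\mathcal E),
$$
which proves the first part of~\eqref{goal}.

The $\nu_k$ lie in $[0,1/2]$ and $|\nu_k-\nu_l|=|\theta_k-\theta_l|\ge Q^{-2}$ for $k\neq l$. The large sieve, applied to the sequence $\sigma\hat b$, yields
$$
\sum_{k=1}^J\ip{\sigma u_{\nu_k}}{\hat b}^2\le\frac{m+Q^2}m\le2 .
$$
Under $\mathbf E_0$ the index $k$ is independent of $\hat b$. So $\ip{\sigma h}{\hat b}$, which never exceeds $1$, exceeds $J^{-1/4}$ with probability at most $2J^{-1/2}$. For $x=\frac12\log J$ we have $xJ^{-1/4}\le1$, and thus $\mathbf E_0e^{x\ip{\sigma h}{\hat b}}\le e+2<5$. By~\eqref{DV},
$$
\mathbf E\ip{\sigma h}{\hat b}\le\frac{2(C\delta^2\log K+\log5)}{\log J}\le C\delta^2+\frac C{\log K_0}\le\frac1{500}.
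$$

\noindent{\it Case 2: $K<K_0$.} Let $J=2$, $W=4(\tau+Q^2)\le4K_0\tau$, and
$$
\theta_1=\frac1Q,\qquad\theta_2=\frac1{Q-1},\qquad\nu_1=\nu_2=\nu=\frac1W,\qquad\theta=\theta_1-\nu .
$$
Distinct fractions with denominator at most $Q$ are at least $Q^{-2}\ge4/W$ apart. So $\theta$ and $\theta-\nu$ are at distance at least $1/W$ from all of them, and $\theta+\nu=\theta_1$ is at distance at least $1/W$ from $(Q-1)^{-1}\Z$. Lemma~\ref{ties} and~\eqref{geom} give
$$
\ip{\sigma u_\nu}{b^1}\ge\frac1{100}-C(\tau^{-5/8}+\mathcal E),\qquad|\ip{\sigma u_\nu}{b^2}|\le C(\tau^{-5/8}+\mathcal E).
$$
Let $(h,b^h)$ be $(u_\nu,b^1)$ or $(-u_\nu,b^2)$, with probability $1/2$ each. Then $h$ is slow and the first part of~\eqref{goal} holds. By symmetry, $\mathbf E_0e^{x\ip{\sigma h}{\hat b}}\le\cosh x\le e^{x^2/2}$. Taking $x=\delta$ in~\eqref{DV}, we get $\mathbf E\ip{\sigma h}{\hat b}\le C\delta\log K_0\le1/500$.
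\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-selection}]
The upper bounds are given by Theorem~\ref{upper}. Proposition~\ref{lowA} with $T=Q$, rescaled to the $1$-Lipschitz loss $\ell_1/3$, shows that
$$
\cM_n(\cB_{\le Q})\ge c\sqrt{\tau(\tau+Q)/m}.
$$
This settles the case $Q\le2$. It also settles the case $Q>c_0\tau\log\tau$, where $\log K\le C(\log\tau+Q/\tau)\le CQ/\tau$. In the remaining range, we take the larger of this bound and that of Proposition~\ref{lowB}. Finally, we may assume that $c_0\log\tau_0\ge1$. For $3\le Q\le\tau$, Proposition~\ref{lowB} then applies and $\Psi(Q)\asymp\tau^2\log K$, which gives the statement on the absolute loss.
\end{proof}

\end{document}
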